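\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\CC}{CCdim}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\pred}{pred}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Bayes-optimal Hierarchical Classification\\ from a Bounded Number of Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\pagebreak

\section{Abstract}
Mekala et al.\ characterized the Bayes optimal classifier for asymmetric tree-distance loss under two assumptions on the edge weights. We remove both assumptions. For every hierarchy, the Bayes optimal labels are exactly those decoded from the minimizers of an explicit convex surrogate in $\mathcal{O}(m/\tau)$ variables. Here $\tau$ is the smallest edge threshold and $m$ counts the monotone runs of thresholds on a path from the root. This order is optimal in the worst case, and it does not involve the number of labels. Under the two assumptions, which cover the symmetric loss, four variables suffice. We also show that the convex calibration dimension of $n$-class classification with reject cost $0<\alpha<1-1/n$ is exactly $\min\{n-1,\,2\lceil\alpha/(1-\alpha)\rceil\}$. For $\alpha\le1/2$ this lowers the known bound $\lceil\log_2n\rceil$ to $2$.

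\section{Introduction}
In hierarchical classification the $n$ labels are the nodes of a tree, and a mistake costs the length of the path from the true label to the predicted one. Ramaswamy et al.\ \cite{rta15} found the Bayes optimal classifier for symmetric edge weights. Mekala et al.\ \cite{source} extended their threshold rule to asymmetric weights under two assumptions, and left scalable surrogates and the reject option for future work. Later, Cao et al.\ \cite{cao} gave consistent surrogates when all thresholds equal one constant of at least $1/2$. Plaud et al.\ \cite{plaud} gave optimal decoders for a wide class of hierarchical losses, with the whole vector of class probabilities as input.

We ask how many real scores a convex method has to learn in order to reach the Bayes optimal label. This number is the convex calibration dimension of Ramaswamy and Agarwal \cite{ra}, and it is always at most $n-1$. For classification with reject cost $\alpha\le1/2$, Ramaswamy et al.\ \cite{rta18} lowered it to $\lceil\log_2n\rceil$ and left $\alpha>1/2$ open. The cascade of \cite{rta15} solves one such problem per level, which gives $\mathcal{O}(\log n)$ scores per level for the symmetric loss. These are the best earlier bounds that we know, and all of them grow with $n$. Our contributions are:

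\begin{itemize}
\item We show that the assumptions of \cite{source} are necessary for their threshold rule, up to the choice of root (Theorem~\ref{thm:local}). A more general theorem therefore needs a different form.
\item With no assumption on the weights, we characterize the Bayes optimal labels by a convex surrogate of dimension $\lfloor1/\tau\rfloor(2m+1)-1$, with a linear regret bound (Theorem~\ref{thm:main}). Under the assumptions of \cite{source} we reach dimension $4$, and dimension $2$ if $\tau>1/2$ (Theorem~\ref{thm:four}).
\item We prove that the general bound is optimal in the worst case up to a factor $6$, and that $2$ is optimal for every tree other than a path (Theorem~\ref{thm:lower}).
\item We determine the exact dimension for the reject option (Theorem~\ref{thm:reject}). Finocchiaro et al.\ \cite{ffw20,ffw24} raised the possibility that surrogates which embed the discrete loss always attain the least dimension. We show that they do not (Theorem~\ref{thm:embed}).
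\end{itemize}

Several tools are borrowed. We use the quantile loss of Koenker and Bassett \cite{kb} and the folklore fact that a frequent value must be a quantile. Quantiles were used for surrogate design under low noise by Agarwal and Agarwal \cite{aa}. We also use the perspective form of a disjunction \cite{balas} and Huber's joint estimation of location and scale \cite{huber}. Existing lower bounds, including recent ones \cite{zhang}, mostly use the feasible subspace method of \cite{ra}. Ours adapt the Borsuk--Ulam proof of the van Kampen--Flores theorem \cite{mat}.

\section{Conventions and Notations}
Let $H=([n],E,W)$ be a tree with $n\ge2$ nodes, root $r$, and a positive weight on each direction of each edge. As in \cite{source}, $P(v)$ is the parent of $v$, $D(v)$ is the set of its descendants including $v$, and $\Delta_n$ is the probability simplex. The vector $p\in\Delta_n$ is the distribution of the label $Y$ given the instance. We write:

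$l(y,y')=l^H_A(y,y')$ = Length of the directed path from the true label $y$ to the prediction $y'$

$R(y')=\E\,l(Y,y')$, \quad $R^*=\min_{y'}R(y')$, \quad $\Opt(p)=\{y':R(y')=R^*\}$

$t(v,v')=\dfrac{l(v,v')}{l(v,v')+l(v',v)}$ = Threshold of the edge from $v$ to its neighbour $v'$

$S(v,v')$ = Probability of the component containing $v'$ when this edge is deleted

$t_v=t(P(v),v)$, \quad $S_v=\sum_{y\in D(v)}p_y$, \quad $\tau=\min_{v\ne r}t_v$, \quad $s=\lfloor1/\tau\rfloor$

Moving the prediction from $v$ to $v'$ saves $l(v',v)$ with probability $S(v,v')$ and costs $l(v,v')$ otherwise. Hence
\begin{equation}\label{eq:edge}
R(v')-R(v)=l(v,v')\left(1-\frac{S(v,v')}{t(v,v')}\right).
\end{equation}

Follow a path down from $r$, and cut it at each node where the next edge has a strictly smaller threshold than the previous edge. We call the pieces \emph{runs}, and let $m$ be the largest number of runs on such a path. Reading ``increasing'' in the weak sense, the two assumptions of \cite{source} say that $m=1$ and $\tau\ge1/2$. The symmetric loss has $m=1$ and $\tau=1/2$.

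A \emph{convex surrogate of dimension $d$} consists of a convex set $\U\subseteq\R^d$, a convex function $\psi(\cdot\,;y):\U\to\R_+$ for each label $y$, and a map $\pred$ from $\U$ to predictions. Put $\Psi_p(u)=\E\,\psi(u;Y)$ and $\Psi_p^*=\inf_{\U}\Psi_p$. The surrogate is \emph{calibrated} if, for every $p$,
\[
\inf\{\Psi_p(u):\pred(u)\notin\Opt(p)\}>\Psi^*_p .
\]
The least dimension of a calibrated convex surrogate is $\CC(l)$. These definitions apply to any loss with finitely many labels and predictions, and $\CC\le n-1$ whenever there are $n$ labels \cite[Lemma 11]{ra}.

\textbf{Note:} Our surrogates have compact domains, but nothing depends on this restriction. If $G$ is a Lipschitz constant of $\psi$, then
\[
\min_{u'\in\U}\big[\psi(u';y)+G\|u-u'\|\big]+G\operatorname{dist}(u,\U)
\]
is a convex extension to $\R^d$. Its value at $u$ is at least its value at the projection of $u$ onto $\U$. Decoding that projection preserves calibration and regret bounds.

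\section{Bayes optimal classification by the threshold rule}
By \eqref{eq:edge}, the two conditions in Theorem 6.3 of \cite{source} say that no neighbour of a node has smaller risk. Call such a node \emph{locally optimal}.

\begin{theorem}\label{thm:local}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item For every $p$, every locally optimal node is Bayes optimal.
\item $t(c,a)+t(c,b)\ge1$ whenever $a$ and $b$ are distinct neighbours of a node $c$.
\item For some choice of root, $m=1$ and $\tau\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) fails, take $p_a=t(c,a)$ and $p_b=1-p_a>t(c,b)$. By \eqref{eq:edge}, $a$ is locally optimal and $R(b)<R(c)=R(a)$. So (a) fails.

Suppose (b) holds, and let $y_0,y_1,\dots$ be a path from a locally optimal node. Then $t(y_j,y_{j+1})\ge1-t(y_j,y_{j-1})=t(y_{j-1},y_j)$, while $S(y_j,y_{j+1})$ is nonincreasing in $j$. Since $S\le t$ on the first edge, the same holds on every edge. This gives (a).

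To get (c) from (b), walk along edges of threshold below $1/2$ for as long as possible. The walk never reverses an edge, so it stops, and we take its last node as the root. The edges leaving the root have threshold at least $1/2$. For a child $v'$ of any other node $v$, (b) gives $t_{v'}+(1-t_v)\ge1$. This proves (c). Conversely, (c) gives (b) for two children because $\tau\ge1/2$, and for a child and a parent because $m=1$.
\end{proof}

\section{Bayes optimal classification over asymmetric loss without assumptions}
Number the nodes in depth-first preorder, so that each $D(v)$ is an interval of integers. The subtree of an optimal node has probability at least $\tau$, so it contains one of $s$ quantiles of $Y$. Our surrogate finds these quantiles and, at the same time, optimizes along the paths from the root to them.

\subsection{Construction of the surrogate}
Let $L=\max_{y,y'}l(y,y')$. For a run with nodes $v_0,\dots,v_b$ from top to bottom, call $l(v_0,v_j)$ the \emph{position} of $v_j$. Define $\varphi(\cdot\,;y)$ on $[0,L]$ as follows. It equals $l(y,v_j)$ at the position of $v_j$, is linear between consecutive positions, and has slope $1$ after the last one. Thus $0\le\varphi\le2L$. By \eqref{eq:edge}, its slope on the edge above $v$ is
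\begin{equation}\label{eq:slope}
1-\mathbf 1[y\in D(v)]/t_v .
\end{equation}
This is at most $1$ and is nondecreasing along a run, so $\varphi(\cdot\,;y)$ is convex.

For $a\in[n]$ and $j\in[m]$, let $\varphi_{a,j}$ be this function for the $j$-th run of the path from $r$ to $a$. If the path has fewer than $j$ runs, take its $j$-th run to be the single node $r$.

The domain $\U$ consists of all $u=(x_i,\omega_{ij},z_{ij})_{i\in[s],\,j\in[m]}$ with
\[
1\le x_i\le n,\qquad \omega_{ij}\ge0,\qquad\sum_{i,j}\omega_{ij}=1,\qquad0\le z_{ij}\le L\omega_{ij}.
\]
It is a polytope of dimension $s(2m+1)-1$. Put $\gamma=\tau-\frac1{s+1}>0$ and $\Lambda=4Ln/\gamma$, and define
\begin{gather*}
\rho_i(\xi)=(\xi)_+-\tfrac{i}{s+1}\,\xi,\qquad g_a(x)=2L(2ax-a^2)=2L\big(x^2-(x-a)^2\big),\\
\Phi_{i,a}(u;y)=\sum_{j=1}^m\omega_{ij}\,\varphi_{a,j}(z_{ij}/\omega_{ij};y),
\end{gather*}
where terms with $\omega_{ij}=0$ are zero. The surrogate is
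\begin{equation}\label{eq:psi}
\psi(u;y)=\sum_{i=1}^s\Big(\Lambda\rho_i(x_i-y)+\max_{a\in[n]}\big[g_a(x_i)+\Phi_{i,a}(u;y)\big]\Big).
\end{equation}
If $\varphi$ is a maximum of functions $c+c'z$, then $\omega\varphi(z/\omega)$ is the maximum of the functions $c\omega+c'z$. Hence $\psi$ is convex and piecewise linear. It is nonnegative because $g_1>0$ on $[1,n]$.

To decode, let $a_i$ be the integer nearest to $x_i$, and choose $(i,j)$ with the largest $\omega_{ij}$. Then $\pred(u)$ is the node of the $j$-th run of the path to $a_i$ whose position is nearest to $z_{ij}/\omega_{ij}$. All ties are broken by a fixed rule.

\subsection{Sufficiency of $s(2m+1)-1$ scores}
Let $g=\max_ag_a$, and note that $g(x_i)=g_{a_i}(x_i)$. On $[1,n]$ put
\[
f_i(x)=\Lambda\,\E\,\rho_i(x-Y)+g(x).
\]

\begin{theorem}\label{thm:quantile}
Let $D(v)=\{e,\dots,e'\}$ and $S_v\ge\tau$. Then some $f_i$ has a minimizer in $[e,e']$.
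\end{theorem}

\begin{proof}
The interval $[\Pr(Y<e)+\gamma,\ \Pr(Y<e)+\tau)$ lies in $(0,1)$ and has length $1/(s+1)$. So it contains $q=i/(s+1)$ for some $i\in[s]$. The slopes of $g$ lie in $[0,4Ln]$. To the left of $e$, the slope of $f_i$ is therefore at most $\Lambda(\Pr(Y<e)-q)+4Ln\le0$. To the right of $e'$ it is at least $\Lambda(\Pr(Y\le e')-q)\ge0$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every hierarchy $H$ and every $p\in\Delta_n$, the surrogate \eqref{eq:psi} satisfies:
\begin{enumerate}[label=(\alph*)]
\item A node is Bayes optimal if and only if it equals $\pred(u)$ for a minimizer $u$ of $\Psi_p$.
\item $R(\pred(u))-R^*\le2sm\,(\Psi_p(u)-\Psi_p^*)$ for all $u\in\U$.
\end{enumerate}
In particular, $\CC(l)\le\lfloor1/\tau\rfloor(2m+1)-1$.
\end{theorem}

\begin{proof}
Let $F=\sum_i\min f_i$. Taking $a=a_i$ in each maximum gives
\[
\Psi_p(u)\ge F+\sum_{i,j}\omega_{ij}\,\E\,\varphi_{a_i,j}(z_{ij}/\omega_{ij};Y).
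\]
Each expectation is at least a convex combination of the risks of one or two nodes, in which the nearest node has weight at least $1/2$. The largest $\omega_{ij}$ is at least $1/(sm)$. Hence
\begin{equation}\label{eq:low}
\Psi_p(u)\ge F+R^*+\frac{R(\pred(u))-R^*}{2sm}.
\end{equation}

Now let $v$ be Bayes optimal, with $D(v)=\{e,\dots,e'\}$. Either $v=r$, or $S_v\ge t_v$ by \eqref{eq:edge}. In both cases $S_v\ge\tau$. Take $i$ from Theorem~\ref{thm:quantile}. Let each $x_{i'}$ minimize $f_{i'}$, with $x_i\in[e,e']$.

For all $a\in D(v)$, the edge above $v$ lies in a run with the same index $j$, and $v$ has the same position $z$ in it. If $v=r$, take $j=1$ and $z=0$. Set $\omega_{ij}=1$ and $z_{ij}=z$, and set the other $\omega$ and $z$ coordinates to zero. Call this point $u^*$. Since $a_i\in D(v)$, we have $\pred(u^*)=v$. Consider the terms of the $i$-th maximum in \eqref{eq:psi}.

\textbf{Case 1: $a\in D(v)$.} The term equals $g_a(x_i)+l(y,v)$. The largest of these is $g(x_i)+l(y,v)$.

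\textbf{Case 2: $a\notin D(v)$.} If $a<e$, then $(x_i-a)^2\ge(x_i-e)^2+1$. If $a>e'$, the same holds with $e'$. So $g_a(x_i)\le g(x_i)-2L$. Since $\Phi_{i,a}\le2L$, the term is at most $g(x_i)$.

Thus the $i$-th maximum is $g(x_i)+l(y,v)$, and for $i'\ne i$ the maximum is $g(x_{i'})$. So $\Psi_p(u^*)=F+R^*$. By \eqref{eq:low}, $u^*$ is a minimizer and $\Psi_p^*=F+R^*$. This proves the ``only if'' part of (a) and turns \eqref{eq:low} into (b). The ``if'' part and calibration follow from (b).
\end{proof}

Averaging (b) over instances bounds the excess tree-distance risk of any measurable scoring function by $2sm$ times its excess surrogate risk.

\subsection{Sufficiency of four scores under the earlier assumptions}
\begin{theorem}\label{thm:four}
Let $m=1$. If $\tau>1/2$, then $\CC(l)\le2$. If $\tau=1/2$, then $\CC(l)\le4$. Both bounds are attained by piecewise linear surrogates.
\end{theorem}

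\begin{proof}
The first bound is Theorem~\ref{thm:main} with $s=1$. Let $\tau=1/2$, so that $s=2$, and drop the index $j$. Use formula \eqref{eq:psi} with $\omega_1=\omega_2=1$ fixed. The surrogate is then a sum of two independent blocks in the variables $(x_i,z_i)\in[1,n]\times[0,L]$. Decode a node $y_i$ from each block as before, and output the deeper of the two. Fix $p$. We prove two claims for all $u$ with $\Psi_p(u)-\Psi_p^*$ sufficiently small.

\emph{One of $y_1,y_2$ is optimal.} Apply Theorem~\ref{thm:quantile} to an optimal node to get a block $i$. The proof of Theorem~\ref{thm:main}, applied to this block alone, bounds $R(y_i)-R^*$ by twice the regret of the block.

\emph{Each $y_i$ is the root or has $S_{y_i}\ge t_{y_i}$.} Fix $x_i$ and let $a=a_i$. The $i$-th maximum equals
\[
g_a(x_i)+\varphi_a(z_i;y)+\max_{a'}\Big(\varphi_{a'}(z_i;y)-\varphi_a(z_i;y)-[g_a(x_i)-g_{a'}(x_i)]\Big)_+ .
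\]
The difference $\varphi_{a'}-\varphi_a$ vanishes up to the position of the lowest common ancestor of $a$ and $a'$. Beyond it, by \eqref{eq:slope}, one of the two functions has constant slope $1$ and the other has slope at most $1$. So the difference is monotone and starts at zero. The square bracket is nonnegative, so each positive part is nondecreasing in $z_i$.

Suppose $y_i=v\ne r$ and $S_v<t_v$. The convex function $\E\varphi_a(\cdot\,;Y)$ has positive slope on the edge above $v$, and $z_i$ is at or beyond the midpoint of that edge. Moving $z_i$ back to the position of $P(v)$ lowers $\Psi_p$ by at least $(R(v)-R(P(v)))/2>0$. There are finitely many nodes $v$, so the claim follows.

Let $y$ be an optimal one of the two nodes and $y'$ the other.

\textbf{Case 1: $y\in D(y')$.} The output is $y$.

\textbf{Case 2: $y'\in D(y)\setminus\{y\}$.} Every edge $(P(v),v)$ between them has $S_v\ge S_{y'}\ge t_{y'}\ge t_v$. So $y'$ is also optimal.

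\textbf{Case 3: $D(y)\cap D(y')=\emptyset$.} We have $S_y\ge t_y\ge1/2$ and $S_{y'}\ge t_{y'}\ge1/2$, so these are all equalities. Every edge between the two nodes then has $S_v=t_v=1/2$, and $R(y')=R(y)$.

In every case the output is optimal, so the surrogate is calibrated.
\end{proof}

\section{Necessity of the number of scores}
We use the Borsuk--Ulam theorem \cite{mat}: every continuous map from the sphere $\mathbb S^{d-1}$ to $\R^{d-1}$ takes the same value at some pair of antipodal points. The next result needs neither smoothness of the surrogate nor existence of minimizers.

\begin{theorem}\label{thm:bu}
Consider any loss with $n$ labels and finitely many predictions. Suppose $\pi:\mathbb S^{d-1}\to\Delta_n$ is continuous and $\Opt(\pi(w))\cap\Opt(\pi(-w))=\emptyset$ for all $w$. Then $\CC\ge d$.
\end{theorem}

\begin{proof}
Suppose there is a calibrated convex surrogate with $\U\subseteq\R^{d-1}$. If $p_j\to p$, then $p_j\ge(1-o(1))p$ coordinatewise. Since $\psi\ge0$,
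\begin{equation}\label{eq:dom}
\Psi_{p_j}(u)\ge(1-o(1))\Psi_p(u)\quad\text{uniformly in }u.
\end{equation}
So $p\mapsto\Psi^*_p$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous.

For each integer $j\ge1$, the open sets $\{p:\Psi_p(u)<\Psi_p^*+1/j\}$, indexed by $u\in\U$, cover $\Delta_n$. Take a finite subcover, and average its points $u$ with a subordinate partition of unity. By convexity this gives a continuous $F_j:\Delta_n\to\U$ with $\Psi_p(F_j(p))<\Psi_p^*+1/j$ for all $p$.

The Borsuk--Ulam theorem gives $w_j$ with $F_j(\pi(w_j))=F_j(\pi(-w_j))=:u_j$. Pass to a subsequence on which $w_j\to w$ and $\pred(u_j)$ is constant. By \eqref{eq:dom} and the continuity of $\Psi^*$, the sequence $u_j$ is minimizing for both $\pi(w)$ and $\pi(-w)$. Calibration makes the constant prediction optimal for both, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
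\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose a node $c$ has $N\ge2$ neighbours such that any $\lfloor N/2\rfloor$ of their thresholds $t(c,\cdot)$ sum to less than $1$. Then $\CC(l)\ge N-1$. In particular, $\CC(l)\ge2$ unless the tree is a path.
\item For every $\tau\in(0,1)$ and $m\ge1$, some hierarchy with these parameters has $\CC(l)\ge m(\lceil1/\tau\rceil-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Index $\R^N$ by these neighbours, and view $\mathbb S^{N-2}$ as the set of unit vectors with coordinate sum zero. Obtain $\bar w$ from $w$ by subtracting the median from each coordinate. For even $N$, the median is the mean of the two middle coordinates. The map $w\mapsto\bar w$ is continuous, odd and never zero, and $\bar w$ has at most $\lfloor N/2\rfloor$ positive coordinates. Let $\pi(w)$ put mass
\begin{equation}\label{eq:pi}
\frac{(\bar w_a)_+}{\max\{\sum_b(\bar w_b)_+,\ \sum_b(-\bar w_b)_+\}}
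\end{equation}
on each neighbour $a$, and the remaining mass on $c$.

By \eqref{eq:edge}, $\Opt(\pi(w))\subseteq\{c\}\cup\{a:\bar w_a>0\}$. So only $c$ could be optimal for both $\pi(w)$ and $\pi(-w)$. One of these two distributions puts all its mass on at most $\lfloor N/2\rfloor$ neighbours. Some neighbour then has mass above its threshold, and $c$ is not optimal. Apply Theorem~\ref{thm:bu}. The last assertion is the case $N=3$.

(b) Let $b=\lceil1/\tau\rceil-1$, so that $b\tau<1$. Attach $b$ paths of $m$ edges to the root. On each path let the thresholds decrease strictly, starting below $1/b$ and ending at $\tau$. The distribution $p^0$ with $S_v=t_v$ for all $v\ne r$ has full support. By \eqref{eq:edge}, the map $p\mapsto(R(v)-R(r))_{v\ne r}$ is an affine bijection from the affine hull of $\Delta_n$ to $\R^{bm}$, and it sends $p^0$ to $0$.

For a small fixed $\eta>0$ and $w\in\mathbb S^{bm-1}$, let $\pi(w)\in\Delta_n$ be the preimage of $\eta w$. A node optimal for both $\pi(w)$ and $\pi(-w)$ would index both a smallest and a largest coordinate of $(0,w)$. This is impossible, so Theorem~\ref{thm:bu} applies.
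\end{proof}

Since $s\le2(\lceil1/\tau\rceil-1)$, part (b) is within a factor $6$ of Theorem~\ref{thm:main}.

\section{Bayes optimal classification with a reject option}
In this section there are $n\ge2$ labels and one extra prediction, called reject. The loss $l_\alpha$ is $0$ for the correct label, $1$ for a wrong label, and $\alpha$ for rejecting. This is the asymmetric loss of a star whose true labels are its leaves, with upward weight $\alpha$ and downward weight $1-\alpha$. Its threshold is $\tau=1-\alpha$. A label $a$ is optimal exactly when $p_a=\max_bp_b\ge\tau$, and rejecting is optimal exactly when $\max_bp_b\le\tau$.

\subsection{Construction of the surrogate}
Fix an integer $k\ge2$. We build a surrogate of dimension $2k-2$ whose minimizers determine every probability larger than $1/k$. It has blocks $u_i=(x_i,z_i)$ for $1\le i\le k-1$, each in
\[
K=[\tfrac12,n+\tfrac12]\times[-1,(n+1)^2].
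\]
The coordinate $x_i$ will locate the $i/k$ quantile, and $z_i$ will measure its probability. For $a\in[n]$, define the following functions of $(x,z)$:
\[
\xi_a=x-a,\quad h_a=z-2ax+a^2=z-x^2+\xi_a^2,\quad
V_a^\pm=\varepsilon\,(\pm\xi_a/4-h_a)_+^2,\quad V^0=(x^2-z)_+^2 .
\]
Choose $0<\varepsilon\le1/(5k)$ so small that $|\varepsilon h_a|\le0.01$ for all $a$ and $\sum_a(V_a^++V_a^-)\le0.01$ on $K$. Put
\[
A_i(y)=\sum_{a<y}V_a^-(u_i),\qquad B_i(y)=\sum_{a>y}V_a^+(u_i),\qquad A_0=B_k=0.
\]
Define the smoothed maximum
\[
M(A,B,\sigma)=\max_{0\le\theta\le1}\big[\theta A+(1-\theta)B+\sigma\theta(1-\theta)\big].
\]
For $\sigma>0$, the maximizer $\theta$ is $\frac12+\frac{A-B}{2\sigma}$ clipped to $[0,1]$, and $\nabla M=(\theta,1-\theta,\theta(1-\theta))$. The surrogate is
\begin{equation}\label{eq:star}
\begin{split}
\psi(u;y)={}&\sum_{i=1}^{k-1}\Big[M\big(x_i+A_{i-1}(y),\ y+B_{i+1}(y),\ 0.1+\varepsilon h_y(u_i)\big)-\tfrac ik\,x_i+V^0(u_i)\Big]\\
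&+A_{k-1}(y)+B_1(y).
\end{split}
\end{equation}
It is nonnegative and continuously differentiable. It is convex because each $M$ term is a maximum of convex functions of $u$.

Let $\theta_i(y)$ be the maximizer in the $i$-th term, and put $\theta_0\equiv0$ and $\theta_k\equiv1$. By the choice of $\varepsilon$,
\begin{equation}\label{eq:theta}
\begin{aligned}
x_i-y\ge0.12\ &\Rightarrow\ \theta_i(y)=1\ \Rightarrow\ x_i-y\ge0.08,\\
x_i-y\le-0.12\ &\Rightarrow\ \theta_i(y)=0\ \Rightarrow\ x_i-y\le-0.08.
\end{aligned}
\end{equation}

Decoding exact minimizers correctly does not by itself give calibration \cite{khurana}. The next theorem therefore also covers limits of minimizers. This is the purpose of the terms $V^\pm_a$.

\begin{theorem}\label{thm:read}
Suppose $u^\nu\to u$, where each $u^\nu$ minimizes $\Psi_{p^\nu}$ for a distribution with $p^\nu_a>1/k$. Then all distributions $p$ for which $u$ minimizes $\Psi_p$ have the same value of $p_a$.
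\end{theorem}

\begin{proof}
Steps 1 to 3 concern an arbitrary minimizer $u$ of some $\Psi_p$.

\textbf{Step 1: The gradient vanishes.} The derivative $\partial\Psi_p/\partial z_i$ equals
\[
\varepsilon\,\E[\theta_i(Y)(1-\theta_i(Y))]-2(x_i^2-z_i)_+
\]
plus nonpositive terms from the $V_a^\pm$. Hence $x_i^2-z_i\le\varepsilon/8$, since otherwise increasing $z_i$ would lower $\Psi_p$. In particular $z_i>-1$. Also, if $|\xi_a|\ge1/2$ at $u_i$, then $h_a\ge\xi_a^2-\varepsilon/8>|\xi_a|/4$, so $V_a^\pm$ vanish near $u_i$.

If $z_i=(n+1)^2$, all the functions $V$ vanish near $u_i$. The derivative is then nonnegative, and minimality forces it to be zero. Thus $\partial\Psi_p/\partial z_i=0$ in all cases.

If $x_i=1/2$, then $\theta_i\equiv0$ and all $V_a^\pm$ vanish near $u_i$. The equation for $z_i$ gives $\nabla V^0(u_i)=0$. So $\partial\Psi_p/\partial x_i=-i/k<0$, which contradicts minimality. At $x_i=n+1/2$ the same argument gives the derivative $1-i/k>0$, again a contradiction. So $x_i$ is interior and the whole gradient vanishes.

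\textbf{Step 2: The equations of one block.} Let $a_i$ be the label nearest to $x_i$. In Steps 2 and 3 write $a=a_i$ and $\theta=\theta_i(a)$, and use the affine coordinates $(\xi,h)=(\xi_a,h_a)$ on block $i$. By \eqref{eq:theta}, $\theta_i(y)=1$ for $y<a$ and $\theta_i(y)=0$ for $y>a$. By Step 1, $V_b^\pm$ vanish near $u_i$ for $b\ne a$. Put
\begin{gather*}
Q_i=\E\,\theta_i(Y)=\Pr(Y<a)+\theta p_a,\qquad Q_0=0,\qquad Q_k=1,\\
w^\pm=2\varepsilon(\pm\xi/4-h)_+,\qquad w^0=2(\xi^2-h)_+,\\
\mu^-=\E\big[\theta_{i+1}(Y)\mathbf 1[Y>a]\big],\qquad\mu^+=\E\big[(1-\theta_{i-1}(Y))\mathbf 1[Y<a]\big].
\end{gather*}
The derivatives of $\psi$ with respect to $A_i(y)$ and $B_i(y)$ are $\theta_{i+1}(y)$ and $1-\theta_{i-1}(y)$. Setting the derivatives of $\Psi_p$ in $\xi$ and $h$ to zero therefore gives
\begin{align}
Q_i-i/k&=\tfrac14(w^-\mu^--w^+\mu^+)-2\xi w^0,\label{eq:e1}\\
\varepsilon\theta(1-\theta)p_a&=w^-\mu^-+w^+\mu^++w^0.\label{eq:e2}
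\end{align}
Since $|2\xi|\le1$, these imply
\begin{equation}\label{eq:e3}
|Q_i-i/k|\le\varepsilon\theta(1-\theta)p_a,\qquad\text{and hence}\qquad\Pr(Y<a_i)\le i/k\le\Pr(Y\le a_i).
\end{equation}
It follows that $a_1\le\dots\le a_{k-1}$ and $Q_0<Q_1<\dots<Q_k$. Put $\beta^-=\theta_{i+1}(a)-\theta$ and $\beta^+=\theta-\theta_{i-1}(a)$. The ordering of the $a_i$ gives
\begin{equation}\label{eq:mu}
\mu^-=Q_{i+1}-Q_i-\beta^-p_a,\qquad\mu^+=Q_i-Q_{i-1}-\beta^+p_a .
\end{equation}
If $i=k-1$ or $a_{i+1}>a$, then $\beta^-=1-\theta$. Otherwise $\mu^-=0$, and \eqref{eq:mu} gives $\beta^->0$. So $\beta^-\ge0$, strictly if $\theta=0$. In the same way $\beta^+\ge0$, strictly if $\theta=1$.

\textbf{Step 3: Reading a probability.} The number
\[
\kappa_i=\varepsilon\theta(1-\theta)+w^-\beta^-+w^+\beta^+
\]
depends only on $u$. We show that $u$ determines $p_{a_i}$ whenever $\kappa_i>0$.

Let $u$ minimize both $\Psi_p$ and $\Psi_{p'}$. Put $q_j=Q_j(p)-Q_j(p')$, $T=\max_j|q_j|$ and $\delta=p_a-p'_a$. Subtract the two copies of \eqref{eq:e2} and use \eqref{eq:mu} to get
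\[
\kappa_i\delta=w^-(q_{i+1}-q_i)+w^+(q_i-q_{i-1}).
\]
So $\kappa_i|\delta|\le2T(w^-+w^+)$. Subtracting the two copies of \eqref{eq:e1} then gives
\[
|q_i|\le\tfrac14\big(2T(w^-+w^+)+\kappa_i|\delta|\big)\le T(w^-+w^+)\le T/2.
\]
The last step uses $w^\pm\le\varepsilon$, which holds because $|\xi|\le1/2$ and $h\ge-\varepsilon/8$. This bound holds for every block, and $q_0=q_k=0$. Hence $T=0$ and $\kappa_i\delta=0$.

\textbf{Step 4: Passing to the limit.} Now let $a$, $u^\nu$, $p^\nu$ and $u$ be as in the statement. By continuity, $u$ is a minimizer for every limit point of $p^\nu$. Under $p^\nu$, the open interval from $\Pr(Y<a)$ to $\Pr(Y\le a)$ contains some $i/k$ with $1\le i\le k-1$. Pass to a subsequence with $i$ fixed. By \eqref{eq:e3}, at $u^\nu$ we have $a_i=a$ and $0<\theta<1$. So $|\xi|<0.12$ at $u^\nu$ by \eqref{eq:theta}, and $a_i=a$ also at $u$. By Step 3 it remains to show that $\kappa_i>0$ at $u$.

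\textbf{Case 1: $0<\theta<1$ at $u$.} The first term of $\kappa_i$ is positive.

\textbf{Case 2: $\theta=0$ at $u$.} Here $\beta^->0$, so it suffices to show $w^->0$. Suppose $w^-=0$ at $u$. Since $-0.12\le\xi\le-0.08$, we get $h\ge|\xi|/4>\max\{\xi^2,\xi/4\}$. Hence $w^+=w^0=0$ at $u^\nu$ for large $\nu$.

We claim that $\mu^-\le2\theta p_a$ at $(u^\nu,p^\nu)$. Assume $\mu^->0$. Then $i=k-1$ or $a_{i+1}>a$, so $\mu^-=Q_{i+1}-\Pr(Y\le a)$. Moreover $Q_{i+1}\le(i+1)/k+\varepsilon\mu^-$. This is trivial for $i=k-1$. Otherwise it follows from \eqref{eq:e3} for block $i+1$, because $\theta_{i+1}(a_{i+1})p_{a_{i+1}}\le\mu^-$. Using $p_a>1/k$ and then \eqref{eq:e3} for block $i$,
\[
(1-\varepsilon)\mu^-\le\tfrac{i+1}k-\Pr(Y\le a)<\tfrac ik-\Pr(Y<a)\le(1+\varepsilon)\theta p_a .
\]
This proves the claim. Since $\theta p_a>0$ at $(u^\nu,p^\nu)$, equation \eqref{eq:e2} gives $w^-\ge\varepsilon(1-\theta)/2$ there. In the limit $w^-\ge\varepsilon/2$, a contradiction.

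\textbf{Case 3: $\theta=1$ at $u$.} Here $\beta^+>0$ and $0.08\le\xi\le0.12$. If $w^+=0$ at $u$, then $w^-=w^0=0$ at $u^\nu$ for large $\nu$. When $\mu^+>0$ at $(u^\nu,p^\nu)$, the argument of Case 2 with block $i-1$ gives
\[
(1-\varepsilon)\mu^+\le\Pr(Y<a)-\tfrac{i-1}k<\Pr(Y\le a)-\tfrac ik\le(1+\varepsilon)(1-\theta)p_a .
\]
So $\mu^+\le2(1-\theta)p_a$, and \eqref{eq:e2} gives $w^+\ge\varepsilon\theta/2$ at $u^\nu$. The limit again gives a contradiction.
\end{proof}

\subsection{Sufficiency and necessity of the number of scores}
\begin{theorem}\label{thm:reject}
For $n\ge2$ and $0<\alpha<1-1/n$,
\[
\CC(l_\alpha)=\min\left\{n-1,\ 2\left\lceil\frac{\alpha}{1-\alpha}\right\rceil\right\}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil1/\tau\rceil$. Then $(k-1)\tau<1\le k\tau$, and the claimed value is $\min\{n-1,2k-2\}$.

\textbf{Sufficiency.} The bound $n-1$ is general. For the bound $2k-2$, use \eqref{eq:star}. The set of pairs $(\bar u,\bar p)$ such that $\bar u$ minimizes $\Psi_{\bar p}$ is compact. Given $u$, take the lexicographically first such pair among those with $\bar u$ nearest to $u$. Predict the first most probable label under $\bar p$ if its probability exceeds $\tau$, and reject otherwise.

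Suppose calibration fails at $p$. By compactness, there are points $u^\nu$ with a common prediction outside $\Opt(p)$ that converge to a minimizer $u$ of $\Psi_p$. Their pairs satisfy $\bar u^\nu\to u$, and we may assume $\bar p^\nu\to\bar p$. Then $u$ also minimizes $\Psi_{\bar p}$. Theorem~\ref{thm:read} with constant sequences shows that
\begin{equation}\label{eq:agree}
p_b=\bar p_b\quad\text{whenever}\quad\max\{p_b,\bar p_b\}>1/k.
\end{equation}

\textbf{Case 1: The prediction is reject.} All $\bar p_b\le\tau$, so all $p_b\le\tau$ by \eqref{eq:agree}. Rejecting is then optimal for $p$, a contradiction.

\textbf{Case 2: The prediction is a label $a$.} Here $\bar p^\nu_a>\tau\ge1/k$. Theorem~\ref{thm:read} gives $p_a=\bar p_a=\max_b\bar p_b\ge\tau$. By \eqref{eq:agree}, no $p_b$ exceeds $p_a$. So $a$ is optimal for $p$, a contradiction.

\textbf{Necessity.} Let $N=\min\{n,2k-1\}$. Define $\pi(w)$ by putting the masses \eqref{eq:pi} on the first $N$ labels and spreading the remaining mass uniformly over all $n$ labels. If $\bar w$ has a positive coordinate, every most probable label $a$ has $\bar w_a>0$. If it has none, $\pi(w)$ is uniform and only rejecting is optimal, since $1/n<\tau$. So no label is optimal for both $\pi(w)$ and $\pi(-w)$.

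One of these two distributions is supported on at most $k-1$ labels. It has a probability of at least $1/(k-1)>\tau$, so rejecting is not optimal for it. Theorem~\ref{thm:bu} gives $\CC(l_\alpha)\ge N-1$.
\end{proof}

A surrogate that \emph{embeds} a loss, in the sense of \cite{ffw20,ffw24}, has a point $u_a$ for each prediction $a$ with two properties. The value $\psi(u_a;y)$ is the loss of predicting $a$ on label $y$, and $u_a$ minimizes $\Psi_p$ whenever $a\in\Opt(p)$. The first lower bounds for embeddings of $l_\alpha$ are in \cite{ffw20}. The following proof uses the volume argument of Danzer and Gr\"unbaum \cite{dg}.

\begin{theorem}\label{thm:embed}
Every convex surrogate that embeds $l_{1/2}$ has dimension at least $\log_2n$, although $\CC(l_{1/2})=2$ for all $n\ge3$.
\end{theorem}

\begin{proof}
Let $C$ be the convex hull of $u_1,\dots,u_n$. Then $\psi(\cdot\,;a)\le1$ on $C$. For $0<\lambda<1/2$, convexity gives $\psi(\cdot\,;a)\le\lambda$ on the set $C_a=u_a+\lambda(C-u_a)\subseteq C$. The uniform distribution on two labels $a\ne b$ shows that $\psi(\cdot\,;a)+\psi(\cdot\,;b)\ge1$ everywhere. So the sets $C_a$ are disjoint. Comparing volumes in the affine hull of $C$ gives $n\lambda^{\dim C}\le1$. Let $\lambda\to1/2$. The second assertion is Theorem~\ref{thm:reject}.
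\end{proof}

\section{Algorithm to find Bayes optimal classification from the scores}
\subsection{Algorithm}
A scoring function with values in $\U$ is trained with the convex loss \eqref{eq:psi}. Its output on an instance is decoded as follows.

\begin{algorithm}[H]
\KwData{$H$ numbered in depth-first preorder, and scores $u=(x,\omega,z)\in\U$}
\KwResult{$\pred(u)$, which is Bayes optimal if $u$ minimizes $\Psi_p$}
$(i,j)\leftarrow$ index of the largest $\omega_{ij}$\;
$a\leftarrow$ integer nearest to $x_i$\;
Follow parent pointers from $a$ to $r$, and split this path into runs\;
\Return the node of run $j$ whose position is nearest to $z_{ij}/\omega_{ij}$\;
\caption{Decoding the scores}
\end{algorithm}

\subsection{Time complexity analysis}
Let $\mathrm{ht}$ be the height of the tree, and precompute $L$, the thresholds and the intervals $D(v)$. Decoding takes $\mathcal{O}(sm+\mathrm{ht})$ time and needs no class probabilities. By the estimate in Case 2 of Theorem~\ref{thm:main}, the $i$-th maximum in \eqref{eq:psi} is attained at $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$. So the loss on one example is evaluated in $\mathcal{O}(s(m+\mathrm{ht}))$ time. Under the assumptions of \cite{source}, both costs are $\mathcal{O}(\mathrm{ht})$ for any branching factor.

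\section{Results}
Table~\ref{tab} compares our bounds with the best earlier upper bounds known to us.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Loss} & \textbf{Earlier upper bound} & \textbf{This paper}\\
\hline
Symmetric tree distance & $\mathcal{O}(\mathrm{ht}\cdot\log n)$ \cite{rta15,rta18} & at most $4$\\
Asymmetric, $m=1$, $\tau=1/2$ & $n-1$ \cite{ra} & at most $4$\\
Asymmetric, $m=1$, $\tau>1/2$ & $n-1$ \cite{ra} & exactly $2$, if not a path\\
Asymmetric, no assumptions & $n-1$ \cite{ra} & $\Theta(m/\tau)$ in the worst case\\
Reject, $\alpha\le1/2$, $n\ge3$ & $\lceil\log_2n\rceil$ \cite{rta18} & exactly $2$\\
Reject, $1/2<\alpha<1-1/n$ & $n-1$ \cite{ra} & exactly $\min\{n-1,2\lceil\frac{\alpha}{1-\alpha}\rceil\}$\\
\hline
\end{tabular}
\caption{Convex calibration dimension}\label{tab}
\end{table}

These results concern the number of scores, and we report no experiments. The slopes of \eqref{eq:psi} grow with $n$ and $1/\gamma$, so the regret bound does not imply a sample complexity independent of $n$.

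\section{Conclusion}
The threshold rule for asymmetric tree-distance loss is valid exactly under the assumptions of \cite{source}, up to the choice of root. A convex characterization of the Bayes optimal labels holds for every hierarchy. The number of scores it needs is controlled by the thresholds alone, and is at most four under those assumptions. For the reject option we have determined the least number of scores exactly.

\section{Future Improvements}
The following questions remain open:
\begin{itemize}
\item For a symmetric tree that is not a path, the dimension is $2$, $3$ or $4$. We have not determined which values occur.
\item Theorem~\ref{thm:main} is tight up to a constant in the worst case over hierarchies with given $m$ and $\tau$. A formula for each individual hierarchy would be stronger.
\item We do not know how the number of scores trades off against sample complexity when the scoring functions come from a restricted class.
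\end{itemize}

\end{document}
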